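# Uncoupled tracking of Nash equilibria at every stage under unknown drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study players who face a sequence of strongly monotone, Lipschitz games and observe only noisy estimates of their own payoff gradients. Duvocelle, Mertikopoulos, Staudigl and Vermeulen bounded the cumulative squared distance to equilibrium when the variation of the equilibria is known. Later work improved their exponent and removed this knowledge, still for the cumulative error. We construct an uncoupled policy that controls the distance at *every stage*. Up to a dimension-free factor, it attains the best trade-off between drift and noise over all look-back windows, using no information on the drift and only a second-moment bound on the signals. A higher-order version adapts to the unknown smoothness $\alpha$ of the equilibrium path and has error $\mathcal O((\log T/T)^{\alpha/(2\alpha+1)})$. These rates are optimal, logarithm included, even for a single decision maker.

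## 1. Introduction

When a game changes over time, its equilibrium is a useful prediction only if play is close to it at the moment the prediction is used. To achieve this with noisy feedback, players must average their observations over a long period when the game is calm, and forget quickly when it is not. Nobody tells them which regime they are in. Moreover, a player whose gradient changes cannot tell whether the game has moved or an opponent has.

This paper addresses the following question: *Can players who know nothing about the drift, and who do not communicate, be close to the current equilibrium at every stage, at the best rate the noise allows?*

**Our contributions and prior work.** Write $X^t$ for the action profile at stage $t$ and $\hat x^t$ for the equilibrium.

*Cumulative tracking.* Let $\operatorname{err}(T)=\sum_{t\le T}\|X^t-\hat x^t\|^2$, and let $V$ bound the length of the equilibrium path. Duvocelle et al. [7, Theorem 7.1] obtain $\mathbb E[\operatorname{err}(T)]=\mathcal O(T^{2/3}V^{1/3})$ by restarting mirror descent on a schedule that depends on $T$ and $V$. With exact gradients, Yan et al. [24] reach $\tilde{\mathcal O}(1+T^{1/3}V^{2/3})$ without knowing $V$. The same order is now known for strongly convex dynamic regret on general domains [22, 23]. Sharper bounds hold for smooth games with exact feedback [11, 24]. All these bounds leave room for an error of order one at any prescribed stage.

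*Tracking at every stage.* For a single agent, Cutler et al. [5] prove stagewise bounds with a step-size tuned to the drift. Adaptation to an unknown window goes back to Lepski [14] and to Goldenshluger and Nemirovski [10]. It has been developed for learners who observe the target or a whole loss function with noise [1, 12]; see also [13].

Games present a further obstacle, because players who adapt separately choose different time scales. Consider the fixed, strongly monotone gradient field $(-x_1+ax_2,\,-x_2-ax_1)$ with $a>1$. If player 1 is much the faster, $x_1$ approaches $ax_2$. If the roles are then exchanged, $x_2$ approaches $-ax_1$. Each exchange multiplies the error by about $a$, and to each player this looks like fresh drift.

Theorem 5.1 overcomes this obstacle. With probability at least $1-\delta$, our policy satisfies, for all $t$,
$$\|X^t-\hat x^t\|=\mathcal O\Big(\min_{1\le w\le t}\Big\{\sum_{s=t-w+1}^{t-1}\|\hat x^{s+1}-\hat x^s\|+\sqrt{\frac{\log(2t/\delta)}{w}}\Big\}\Big).$$
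Equilibria may lie on the boundary, and the stage games may react to past play. Summing over $t$ recovers the optimal cumulative order $\tilde{\mathcal O}(1+T^{1/3}V^{2/3})$.

*Smooth drift.* Theorem 5.2 replaces the path length by the error of the best polynomial fit to the equilibrium path, augmented by its normal vector when it lies on the boundary. For a path $f(t/T)$ with $m$ bounded derivatives, the cumulative error drops from order $T^{1/3}$ to $\tilde{\mathcal O}(T^{1/(2m+1)})$. Gains from smoothness are known for filtering and forecasting [2, 4] and, at second order, for single-agent optimization [3, 20]. To our knowledge, neither theorem was known for uncoupled players.

*Techniques.* Several ingredients are borrowed:

- comparison of time scales [14] and soft thresholding [6];
- running many learners on one gradient through a quadratic surrogate [21, 24];
- gradient truncation [15], polynomial filters [4] and the normal map [17];
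- storage functions for game dynamics [9].

The new point is that consecutive, widely separated time scales can be joined by clipping so that each pair has a Lyapunov function, *whichever players are using the faster one*.

**Notation.** Norms are Euclidean unless they carry a subscript. We write $\mathsf Dx^s=x^{s+1}-x^s$ for the forward difference of a sequence. The constants denoted by $C$, or hidden in $\lesssim$, depend only on the order $k$ of the policy. The constants in $\mathcal O(\cdot)$ may also depend on the fixed parameters of the model, and $\tilde{\mathcal O}$ hides logarithms.

## 2. Preliminaries

**2.1. Concave games and monotonicity.** Each player $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex subset $\mathcal X_i$ of a Euclidean space $\mathcal V_i$. Set $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal V=\prod_i\mathcal V_i$, and let $\Pi$ be the projection onto $\mathcal X$. The payoff $u_i$ is $C^1$ and concave in $x_i$, and $v=(\nabla_{x_i}u_i)_i$. A profile $\hat x$ is a Nash equilibrium exactly when
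$$\langle v(\hat x),x-\hat x\rangle\le0\quad\text{for all }x\in\mathcal X,\tag{2.1}$$
or equivalently when $\Pi(\hat x+\gamma v(\hat x))=\hat x$ for all $\gamma>0$. We assume that, for all $x,x'\in\mathcal X$,
$$\langle v(x)-v(x'),x-x'\rangle\le-\beta\|x-x'\|^2,\qquad\|v(x)-v(x')\|\le L\|x-x'\|,\tag{2.2}$$
with $\beta>0$, and we put $\kappa=L/\beta\ge1$. The equilibrium then exists and is unique [8, 18].

**2.2. The normal map.** For higher-order tracking we remove the constraints by a device of Robinson [17]. Define the *normal map* and the *lifted equilibrium* by
$$F(x)=\frac2\beta v(\Pi x)-2\kappa^2(x-\Pi x)\quad(x\in\mathcal V),\qquad\tilde x=\hat x+\frac{\beta}{L^2}v(\hat x).\tag{2.3}$$
For an interior equilibrium, $\tilde x=\hat x$.

**Lemma 2.1.** *We have $\Pi\tilde x=\hat x$ and $F(\tilde x)=0$. On all of $\mathcal V$, the map $F$ satisfies (2.2) with constants $1$ and $4\kappa^2$.*

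*Proof.* The two identities follow from (2.1). The Lipschitz bound holds because $\Pi$ and $I-\Pi$ are nonexpansive. Let $a=\Pi x-\Pi x'$ and $n=x-x'-a$, so that $\langle a,n\rangle\ge0$. Then
$$\langle F(x)-F(x'),a+n\rangle\le-2\|a\|^2+2\kappa\|a\|\|n\|-2\kappa^2\|n\|^2-2\kappa^2\langle a,n\rangle\le-\|a+n\|^2.\qquad\square$$

## 3. Problem setup

**3.1. The stage game sequence.** At stage $t$ the players choose $X^t\in\mathcal X$ in a game whose field $v^t$ satisfies (2.2). Both $X^t$ and $v^t$ are measurable with respect to the history $\mathcal F^{t-1}$. For $1\le w\le t$, let $\mathcal T(t,w)=\{t-w+1,\dots,t\}$. We measure the drift on this window by
$$\operatorname{Var}(t,w)=\sum_{s=t-w+1}^{t-1}\|\hat x^{s+1}-\hat x^s\|,\qquad E_k(t,w)=\min_P\max_{s\in\mathcal T(t,w)}\|\tilde x^s-P(s)\|,$$
where $P$ ranges over $\mathcal V$-valued polynomials of degree at most $k$. No other regularity in time is assumed.

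**3.2. Signals and feedback.** Player $i$ observes only the block $Y_i^t$ of an $\mathcal F^t$-measurable signal $Y^t$ with
$$\mathbb E[Y^t\mid\mathcal F^{t-1}]=v^t(X^t)+b^t,\qquad\mathbb E[\|Y^t\|^2\mid\mathcal F^{t-1}]\le M^2.\tag{3.1}$$
The signals are *unbiased* if $b^t=0$ for all $t$. In general we set $B(t,w)=\max_{s\in\mathcal T(t,w)}\|b^s\|$.

The players share the numbers $\beta$, $L$, $N$ and $R=\max\{\operatorname{diam}\mathcal X,M/\beta\}$, and a confidence level $\delta\in(0,1/2]$. Conservative bounds suffice. We translate so that $0\in\mathcal X$. Dividing actions and signals by $R$ leaves $\beta$ and $L$ unchanged, so **we take $R=1$** except in the statements of the two theorems.

## 4. Distributed learning

Each player maintains estimates $Z_0,Z_1,\dots$ of their own equilibrium action, with rapidly decreasing step-sizes $\gamma_j$. We call $j$ the *level*. In the basic case $k=0$, level $j$ is essentially updated as
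$$Z_j\leftarrow\Pi\big(Z_j+\gamma_j(X-Z_j+Y/\beta)\big).$$
The action is obtained from the telescoping sum $Z_0+\sum_j(Z_{j+1}-Z_j)$ by clipping each increment. A slow level can thus refine a fast one, but cannot overrule it.

**4.1. Parameters.** Fix an order $k\ge0$.

- If $k=0$, let $\mathcal Z=\mathcal X$, $F^t=v^t/\beta$ and $\lambda=\kappa$, and let $\Pi_{\mathcal Z}=\Pi$.
- If $k\ge1$, let $\mathcal Z=\mathcal V$ and $\lambda=4\kappa^2$, let $F^t$ be the normal map of $v^t$, and let $\Pi_{\mathcal Z}$ be the identity.

In both cases $F^t$ satisfies (2.2) on $\mathcal Z$ with constants $1$ and $\lambda$. For a small $c_k>0$ depending only on $k$, set
$$\theta=\frac{c_k}{\lambda^3\sqrt N},\qquad\gamma_j=\theta^{2j+2},\qquad\Lambda_t=5\log\frac{2t}\delta,\qquad r_j(t)=\theta^j\sqrt{\Lambda_t}.$$
Let $\ell_j(t)=\theta^{-2k-2}r_j(t)$ if $\gamma_jt\ge1$, and $\ell_j(t)=0$ otherwise.

**4.2. Filters.** A state is a *jet* $z=(z_{(0)},\dots,z_{(k)})\in\mathcal V^{k+1}$. It lists a position $[z]=z_{(0)}$ and its successive differences. Put $\mathsf Dz=(z_{(1)},\dots,z_{(k)},0)$. For $g\in\mathcal V$, define the linear maps
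$$(G_jg)_{(m)}=\binom{k+1}{m+1}\gamma_j^m\,g,\qquad\Phi_j(z,g)=z+\mathsf Dz+\gamma_jG_j(g-[z]).$$
Level $j$ has its own Euclidean norm:
$$\|z\|_j^2=\sum_m\|f_m\|^2,\qquad\text{where}\quad\sum_mz_{(m)}\Big(\frac{\tau-1}{\gamma_j}\Big)^m=\sum_mf_m\tau^m.\tag{4.1}$$
For $k=0$ these definitions reduce to $[z]=z$, $\|z\|_j=\|z\|$ and $\Phi_j(z,g)=z+\gamma_j(g-z)$.

Let $\mathbb B_j(r)=\{z:\|z_i\|_j\le r\text{ for every player }i\}$. The $\|\cdot\|_j$-projection $\operatorname{clip}_j(z;r)$ onto this set multiplies each block $z_i$ by $\min\{1,r/\|z_i\|_j\}$. The remainder
$$\operatorname{soft}_j(z;r)=z-\operatorname{clip}_j(z;r)$$
is nonexpansive in $z$, and its norm is the distance from $z$ to $\mathbb B_j(r)$. Without a subscript, $\operatorname{clip}$ denotes the same blockwise operation on $\mathcal V$.

**Algorithm 1** (Multiscale tracking of order $k$). Set $Z_{-1}^t=0$ for all $t$, and $Z_j^1=0$ for all $j\ge0$. At stage $t=1,2,\dots$:

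1. *Play* $X^t=\Pi Q^t$, where
$$Q^t=\Pi_{\mathcal Z}\Big([Z_0^t]+\sum_{j\ge0}\big[\operatorname{clip}_j(Z_{j+1}^t-Z_j^t;\,r_j(t))\big]\Big).\tag{4.2}$$
2. *Truncate* the signal: $\bar Y_j^t=\operatorname{clip}(Y^t/\beta;\,1/r_{j+1}(t))$. Set $y_j^t=\bar Y_j^t$ if $k=0$, and $y_j^t=2\bar Y_j^t-2\kappa^2(Q^t-X^t)$ if $k\ge1$.
3. *Update* each level: $\tilde Z_j=\Pi_{\mathcal Z}\Phi_j(Z_j^t,\,Q^t+y_j^t)$.
4. *Tether* the levels, in the order $j=0,1,\dots$:
$$Z_j^{t+1}=Z_{j-1}^{t+1}+\operatorname{clip}_j(\tilde Z_j-Z_{j-1}^{t+1};\,\ell_j(t)).$$

Every operation acts on each player's block separately, so the policy is uncoupled. A level with $\gamma_jt<1$ copies its predecessor, so only $\mathcal O(\log t)$ states need be stored. For $k=0$, all states lie in $\mathcal X$ by convexity.

## 5. Tracking Nash equilibria

**5.1. Main results.** In both theorems, $C_*=C\lambda^7N^{3/2}\sqrt{\log(2\lambda N)}$, where $C\ge1$ depends only on $k$.

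**Theorem 5.1.** *Assume (2.2) and (3.1), and let all players follow Algorithm 1 with $k=0$. For each $t\ge1$, with probability at least $1-\delta/(2t^2)$,*
$$\|X^t-\hat x^t\|\le C_*\min_{1\le w\le t}\Big\{\operatorname{Var}(t,w)+\frac{B(t,w)}\beta+R\sqrt{\frac{\log(2t/\delta)}w}\Big\}.$$

**Theorem 5.2.** *Assume in addition that the sequence of games is deterministic and the signals are unbiased. Let all players follow Algorithm 1 with the same $k\ge1$. For each $t\ge1$, with probability at least $1-\delta/(2t^2)$,*
$$\|X^t-\hat x^t\|\le C_*\min_{1\le w\le t}\Big\{E_k(t,w)+R\sqrt{\frac{\log(2t/\delta)}w}\Big\}.$$

*Remark 1.* By a union bound, each inequality holds at all stages simultaneously with probability at least $1-\delta$.

*Remark 2.* Nothing that precedes a window enters its bound. For instance, $w$ stages after a turbulent period ends in a fixed game, the error with unbiased signals is $\mathcal O(\sqrt{\log(2t/\delta)/w})$.

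We prove the two theorems together, by induction on the level. The first of two propositions shows that level $j+1$ becomes accurate even while some players clip it against level $j$. The second shows that this clipping then stops.

**5.2. Reduction to one window.** Fix $t\ge2$ and $w\le t/2$. Write $\mathcal T=\mathcal T(t,w)$, $\Lambda=\Lambda_t$, $r_j=r_j(t)$ and $\ell_j=\theta^{-2k-2}r_j$. Then
$$r_{j+1}^2=\gamma_j\Lambda,\qquad r_j/2\le r_j(s)\le r_j\quad(s\in\mathcal T).\tag{5.1}$$

We choose reference jets $\bar z^s$, with positions $\bar x^s=[\bar z^s]$, and a drift bound $\eta$.

- If $k=0$, take $\bar z^s=\hat x^s$ and $\eta=\operatorname{Var}(t,w)+B(t,w)/\beta$.
- If $k\ge1$, let $P$ attain $E_k(t,w)$. Take $\bar z^s=(\mathsf D^mP(s))_{0\le m\le k}$ and $\eta=\lambda E_k(t,w)$. By Lemma 2.1, $\|F^s(\bar x^s)\|\le\eta$. From now on we replace $F^s$ by $F^s-F^s(\bar x^s)$ and count the subtracted vector as bias.

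In both cases, for $x\in\mathcal Z$ and every level $j$,
$$\langle F^s(x),x-\bar x^s\rangle\le-\|x-\bar x^s\|^2,\qquad\Pi_{\mathcal Z}\Phi_j(\bar z^s,\bar x^s+F^s(\bar x^s))=\bar z^s+\mathsf D\bar z^s.\tag{5.2}$$
The numbers $\Delta^s=\|\bar z^{s+1}-\bar z^s-\mathsf D\bar z^s\|_j$ do not depend on $j$, and they vanish for $k\ge1$. Their sum over $s\in\mathcal T\setminus\{t\}$ is at most $\eta$.

Truncation changes $Y_i^s/\beta$ by at most $r_{j+1}\|Y_i^s/\beta\|^2$. Hence (3.1) gives a decomposition $y_j^s=F^s(Q^s)+b_j^s+\xi_j^s$, with $b_j^s$ predictable and $\xi_j^s$ conditionally centered, such that
$$\|b_j^s\|\le\eta+2r_{j+1},\qquad\mathbb E[\|\xi_j^s\|^2\mid\mathcal F^{s-1}]\le4,\qquad\gamma_j\|\xi_j^s\|\le8\sqrt N\,r_{j+1}/\Lambda.\tag{5.3}$$

Since $\|X^t-\hat x^t\|\le1$, only outcomes with $\eta\le1$ need attention. For these we have
$$\|F^s(Q^s)\|\le2\ \text{ if }k=0,\qquad\qquad\|\bar z^s\|_0\lesssim1\ \text{ if }w\ge1/\gamma_0.\tag{5.4}$$
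The first bound follows from (3.1), and the second is clear for $k=0$.

For $k\ge1$, (2.2) and (3.1) give $\|v^s(\hat x^s)\|\le\beta+L$. Thus $\|\tilde x^s\|\le3$, and $\|P\|\le4$ on $\mathcal T$. Lagrange interpolation at $k+1$ points of $\mathcal T$, spaced $\lfloor(w-1)/k\rfloor$ apart, gives $\|P^{(m)}\|\lesssim w^{-m}$ on $[t-w,t+k]$. So $\|\mathsf D^mP(s)\|\lesssim\gamma_0^m$, and Lemma A.1(a) yields the second bound.

Next, define the deterministic times
$$H=8(2k+2)\log(1/\theta),\qquad n_j=\lceil H/\gamma_j\rceil,\qquad t_{-1}=t-w+1,\qquad t_j=t_{j-1}+3n_j.$$
They satisfy $(1-\gamma_j/8)^{n_j}\le\theta^{2k+2}$. Call a level $j\ge0$ *admissible* if $t_j\le t$ and $\eta\le r_j$. The admissible levels form a finite initial segment, possibly empty. For each of them and all $s\in\mathcal T$ we have $s\ge w\ge1/\gamma_j$, so $\ell_j(s)\ge\ell_j/2$.

Let $K=C_1\lambda\sqrt N$. The constant $C_1\ge1$ depends only on $k$ and is fixed in Proposition 5.3. We choose $c_k$ last, so that $\theta\lambda^2K=C_1c_k$ is as small as needed. In Sections 5.2 and 5.3, implicit constants depend on neither $C_1$ nor $c_k$.

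The induction hypothesis, empty for $j=-1$, is as follows.

> $(\mathrm H_j)$ For $t_j\le s\le t$, we have $\|Z_l^s-\bar z^s\|_l\le Kr_l$ for $0\le l\le j$, and $\|Z_{l+1}^s-Z_l^s\|_l\le r_l/2$ for $0\le l<j$.

The next two propositions hold outside the exceptional events arising from Lemma B.1. We count these events in Section 5.4.

**5.3. Passing to the next level.**

**Proposition 5.3.** *Let $j\ge-1$. If $(\mathrm H_j)$ holds and $j+1$ is admissible, then $\|Z_{j+1}^s-\bar z^s\|_{j+1}\le Kr_{j+1}$ for $t_j+n_{j+1}\le s\le t$.*

*Proof.* We work on $[t_j,t]$, suppress the stage $s$, and mark the next stage by $+$. Put
$$e=Z_{j+1}-\bar z,\qquad d=Z_j-Z_{j+1},\qquad q=\operatorname{soft}_j(d;r_j(s)).$$
Let $\epsilon=\theta^2$, $\gamma=\gamma_j$, $\gamma'=\gamma_{j+1}=\epsilon\gamma$ and $\chi=\epsilon/(1-\epsilon)$. The Lyapunov function is
$$W^2=\|e\|_{j+1}^2+\chi\|q\|_j^2.$$
When $j=-1$, set $q=0$ and omit every term that comes from $d$ or from the update of level $j$.

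*Step 1: the tethers are harmless.* For $0\le l\le j+1$,
$$\|Z_{l-1}-\bar z\|_l\le\ell_l/8.\tag{5.5}$$
For $l=0$ this follows from (5.4). For $l\ge1$, Lemma A.1(a) and $(\mathrm H_j)$ bound the left side by $C\theta^{-2k}Kr_{l-1}=C\theta K\ell_l$. This has three consequences.

- If $j\ge0$, then $\|Z_j^+-Z_{j-1}^+\|_j\le Kr_j+\ell_j/8<\ell_j(s)$. So the tether of level $j$ is inactive, and $Z_j^+=\tilde Z_j$.
- The tether of level $j+1$ projects onto a convex set containing $\bar z^+$, so it does not increase the distance to $\bar z^+$. It also multiplies each block of $\tilde Z_{j+1}-Z_j^+$ by a number in $[0,1]$.
- The tether gives $\|Z_{j+1}-Z_j\|_{j+1}\le\sqrt N\ell_{j+1}$. Hence $W^{t_j}\lesssim\sqrt N\ell_{j+1}$.

*Step 2: only two levels matter.* By $(\mathrm H_j)$ and (5.1), the increments of index less than $j$ in (4.2) are not clipped. The sum up to index $j$ therefore equals $x^\dagger=[Z_{j+1}+q]$. This point belongs to $\mathcal Z$: for $k=0$, each of its blocks is a convex combination of feasible actions. The remaining increments have total norm $\lesssim\sqrt N\sum_{l>j}r_l$. Thus
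$$Q=x^\dagger+p,\qquad x^\dagger-\bar x=[e]+[q],\qquad\|p\|\lesssim\sqrt N\,r_{j+1}.\tag{5.6}$$

*Step 3: the recursion.* Let
$$g=Q+F(Q)-[Z_{j+1}]=[q]+p+F(Q).$$
Before projection, the update of $Z_{j+1}$ differs from $\bar z+\mathsf D\bar z$ by
$$\Phi_{j+1}(e,g+[e])+\gamma'G_{j+1}(b_{j+1}+\xi_{j+1}).$$
Before projection, the updates of $Z_j$ and $Z_{j+1}$ differ by
$$\Phi_j(d,(1-\epsilon)g)+\gamma h+\gamma(G_j\xi_j-\epsilon G_{j+1}\xi_{j+1}),$$
where $h=\epsilon(G_j-G_{j+1})g+G_jb_j-\epsilon G_{j+1}b_{j+1}$.

Neither the projection nor the tether increases the block norms of this last difference, and $r_j(s)$ is nondecreasing. Step 1 and Lemma A.1(c) therefore give $W^+\le\|\mu+\zeta\|+\Delta$, where
$$\mu=\Big(\Phi_{j+1}(e,g+[e])+\gamma'G_{j+1}b_{j+1},\ \ \sqrt\chi\,\big(\Phi_j(q,(1-\epsilon)g)+\gamma h\big)\Big),$$
$$\zeta=\Big(\gamma'G_{j+1}\xi_{j+1},\ \ \sqrt\chi\,\gamma\,(G_j\xi_j-\epsilon G_{j+1}\xi_{j+1})\Big).$$
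The two components are measured in $\|\cdot\|_{j+1}$ and $\|\cdot\|_j$, respectively.

*Step 4: contraction.* Apply Lemma A.1(b) to both components of $\mu$. Since $\chi\gamma(1-\epsilon)=\gamma'$, $\gamma'\le\chi\gamma\le2\gamma'$ and $\eta\le r_{j+1}$, we get
$$\|\mu\|^2\le W^2-\tfrac{\gamma'}2\big(\|e\|_{j+1}^2+\|q\|_j^2\big)+\gamma'I+C\gamma'J,$$
where
$$I=2\langle[e]+[q],g\rangle+\|[e]\|^2-\|[q]\|^2,$$
$$J=r_{j+1}^2+\gamma'\|g+[e]\|^2+\gamma\|g\|^2+\epsilon^2\|(G_j-G_{j+1})g\|_j^2.$$

The two components have combined into one inner product with $o=x^\dagger-\bar x$, regardless of which blocks of $q$ vanish. This is what lets us use the monotonicity of the whole game. By (5.2), (5.6) and the Lipschitz bound,
$$I=\|o\|^2+2\langle o,p+F(Q)\rangle\le-\|o\|^2+2(\lambda+1)\|o\|\|p\|\le4\lambda^2\|p\|^2.$$

To bound $J$ we separate the two cases.

- If $k=0$, then $G_j=G_{j+1}$, and (5.4) gives $\|g\|,\|g+[e]\|\le3$. Hence $J\lesssim r_{j+1}^2$ by (5.1).
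- If $k\ge1$, then $F(\bar x)=0$, so $\|F(Q)\|\le\lambda\|o+p\|$. Hence $J\lesssim r_{j+1}^2+\theta^2\lambda^2(\|e\|_{j+1}^2+\|q\|_j^2+\|p\|^2)$.

Since $\theta\lambda$ is small and $\chi\le1$, both cases yield
$$\|\mu\|^2\le(1-\gamma'/4)W^2+C\gamma'\lambda^2Nr_{j+1}^2.$$

*Step 5: conclusion.* By (5.1) and (5.3),
$$\mathbb E[\|\zeta\|^2\mid\mathcal F^{s-1}]\lesssim\gamma'r_{j+1}^2/\Lambda,\qquad\|\zeta\|\lesssim\sqrt N\,r_{j+1}/\Lambda.$$
Apply Lemma B.1 with $a=\gamma'/4$ and $\rho=C\lambda\sqrt N\,r_{j+1}$. For $s\ge t_j+n_{j+1}$, it gives
$$W^s\le\theta^{2k+2}W^{t_j}+\eta+5\rho\le C_1\lambda\sqrt N\,r_{j+1}.$$
This inequality defines $C_1$. There is no circularity, because $K$ entered only through smallness conditions on $c_k$. $\square$

**Proposition 5.4.** *Under the same assumptions, with $j\ge0$, we have $\|Z_{j+1}^s-Z_j^s\|_j\le r_j/2$ for $t_{j+1}\le s\le t$.*

*Proof.* Keep the preceding notation and let $s\ge t_j+n_{j+1}$. By Proposition 5.3, $\|e\|_j\lesssim Kr_{j+1}$. Put
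$$u=Z_j-\bar z=d+e,\qquad q'=\operatorname{soft}_j(u;r_j(s)),\qquad x=Q-\bar x,\qquad\phi=F(Q)-F(\bar x).$$
Then $\langle\phi,x\rangle\le-\|x\|^2$ and $\|\phi\|\le\lambda\|x\|$. Since $\|q-q'\|_j\le\|e\|_j$, relation (5.6) gives
$$x=[q']+p',\qquad\|p'\|\lesssim Kr_{j+1}.\tag{5.7}$$
The tether of level $j$ is inactive. By (5.2) and nonexpansiveness, each block of $Z_j^+-\bar z-\mathsf D\bar z$ is therefore no longer than the corresponding block of
$$\Phi_j(u,x+\phi)+\gamma G_jb_j+\zeta',\qquad\text{where }\zeta'=\gamma G_j\xi_j.\tag{5.8}$$

*Step 1: the play becomes accurate.* By (5.8) and Lemma A.1(c),
$$\|(q')^+\|_j\le\|\mu'+\zeta'\|_j+\Delta,\qquad\mu'=\Phi_j(q',x+\phi)+\gamma G_jb_j.$$
By (5.7),
$$2\langle[q'],x+\phi\rangle-\|[q']\|^2=\|x\|^2-\|p'\|^2+2\langle x-p',\phi\rangle\le-\tfrac12\|x\|^2+2\lambda^2\|p'\|^2.$$
The negative term absorbs the second-order term of Lemma A.1(b), because $\gamma\lambda^2$ is small. Hence
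$$\|\mu'\|_j^2\le(1-\gamma/4)\|q'\|_j^2+C\gamma\lambda^2K^2r_{j+1}^2.$$
Initially $\|q'\|_j\le\|u\|_j\le Kr_j$. By (5.3), Lemma B.1 applies with $a=\gamma/4$ and $\rho=C\lambda Kr_{j+1}$. Since $n_{j+1}\ge n_j$, it gives $\|q'\|_j\lesssim\lambda Kr_{j+1}$ for $s\ge t_j+2n_{j+1}$. By (5.7), the same bound holds for $\|x\|$.

*Step 2: the fast level follows.* For $s\ge t_j+2n_{j+1}$, (5.8) gives
$$\|u^+\|_j\le\|\mu''+\zeta'\|_j+\Delta,\qquad\mu''=\Phi_j(u,x+\phi)+\gamma G_jb_j.$$
We have $2\langle[u],x+\phi\rangle-\|[u]\|^2\le\|x+\phi\|^2\le4\lambda^2\|x\|^2$. Lemma A.1(b) and Step 1 now yield
$$\|\mu''\|_j^2\le(1-\gamma/4)\|u\|_j^2+C\gamma\lambda^4K^2r_{j+1}^2.$$
Apply Lemma B.1 once more, with $a=\gamma/4$ and $\rho=C\lambda^2Kr_{j+1}$. It gives $\|u\|_j\lesssim\lambda^2Kr_{j+1}$ for $s\ge t_{j+1}$. Therefore
$$\|d\|_j\le\|u\|_j+\|e\|_j\le C\theta\lambda^2K\,r_j\le r_j/2.\qquad\square$$

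The last inequality explains why the levels are far apart. The game can amplify an error by a power of $\lambda$, and the gap between levels absorbs this amplification.

**5.4. Proof of Theorems 5.1 and 5.2.** The case $t=1$ is trivial, so fix $t\ge2$.

Lemma B.1 is used at most three times for each window, each level with $t_j\le t$, and each terminal stage. The processes to which it is applied are defined on every outcome, and their noise bounds hold unconditionally. The exceptional events therefore have total probability at most $3t^3e^{-\Lambda}\le\delta/(2t^2)$. Outside them, the two propositions give $(\mathrm H_j)$ for every $w\le t/2$ and every admissible $j$.

Fix such a $w$, and let $j$ be the largest admissible level. Telescoping (4.2) up to level $j$ gives $\|Q^t-\bar x^t\|\lesssim Kr_j$. We also have $\|X^t-\hat x^t\|\le\|Q^t-\bar x^t\|+\eta$, using $\Pi\tilde x^t=\hat x^t$ when $k\ge1$.

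Since $j+1$ is not admissible, either $\eta>\theta r_j$ or $t_{j+1}>t$. In the second case $w\lesssim H/\gamma_{j+1}$, so (5.1) gives $\theta^2r_j\lesssim\sqrt{H\Lambda/w}$. In either case,
$$\|X^t-\hat x^t\|\lesssim K\big(\theta^{-1}\eta+\theta^{-2}\sqrt{H\Lambda/w}\big).\tag{5.9}$$
If no level is admissible, then $\eta>1$ or $w\lesssim H/\gamma_0$, and (5.9) follows from $\|X^t-\hat x^t\|\le1$.

Substituting the values of $K$, $\theta$, $H$ and $\eta$ proves both bounds for $w\le t/2$. For $w>t/2$, use the window of length $\lfloor t/2\rfloor\ge w/3$, whose drift terms are no larger. $\square$

## 6. Explicit tracking bounds

**6.1. Upper bounds.** Signals are unbiased in this section unless stated otherwise.

**Corollary 6.1.** *Let $\Lambda=\log(2T/\delta)$.*

*(a) In Theorem 5.1, with probability at least $1-\delta$, the following holds for all $t\le T$. If the equilibrium moves by at most $\nu$ per stage within $\mathcal T(t,w_0)$, then*
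$$\|X^t-\hat x^t\|=\mathcal O\big((\nu\Lambda)^{1/3}+\sqrt{\Lambda/w_0}\big).$$

*(b) In Theorem 5.2, let $\tilde x^s=f(s/T)$ for $s\le T$, with $f$ in a fixed Hölder ball of exponent $\alpha\in(0,k+1]$. With probability at least $1-\delta$, for all $t\le T$,*
$$\|X^t-\hat x^t\|=\mathcal O\big((\Lambda/T)^{\alpha/(2\alpha+1)}+\sqrt{\Lambda/t}\big).$$

*(c) In Theorem 5.1, allow a bias $b^t\to0$. If $\|\hat x^{t+1}-\hat x^t\|=o(1/\log t)$, then $X^t-\hat x^t\to0$ almost surely.*

*Proof.* For (a), take $w=\min\{w_0,\lceil(\Lambda/\nu^2)^{1/3}\rceil\}$. For (b), Taylor's formula gives $E_k(t,w)=\mathcal O((w/T)^\alpha)$; take $w=\min\{t,\lceil(T^{2\alpha}\Lambda)^{1/(2\alpha+1)}\rceil\}$. For (c), apply the Borel–Cantelli lemma, take $w=\lceil n\log t\rceil$, and let first $t\to\infty$ and then $n\to\infty$. $\square$

Part (c) also covers stage games, monotone or not, whose fields converge uniformly to a field satisfying (2.2): regard the difference as bias. For such limits, the same policy gives the conclusion of [7, Theorem 7.2] with no summability condition.

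**Corollary 6.2.** *Fix $\delta$, and let $T\ge2$ and $1\le m\le k+1$. Let $V_m$ be a deterministic bound on $\sum_{s\le T-m}\|\mathsf D^mx^s\|$, where $x^s=\hat x^s$ in Theorem 5.1 and $x^s=\tilde x^s$ in Theorem 5.2. Then*
$$\mathbb E[\operatorname{err}(T)]=\mathcal O\Big(\log^2T+T^{\frac{2m-1}{2m+1}}\,(V_m\log^mT)^{\frac2{2m+1}}\Big).$$

*Proof.* The drift term of either theorem is at most $w^{m-1}\sum_{s=t-w+1}^{t-m}\|\mathsf D^mx^s\|$. For $\operatorname{Var}$ this is the definition. For $E_k$, subtract the polynomial of degree less than $m$ that interpolates the first $m$ points of the window, and sum $m$ times.

Let $\omega_t$ be the minimum in the theorem, capped at $1$, and let $\Lambda=\log(2T/\delta)$. For $y\in(0,1/2)$ take $w=\lceil\Lambda/y^2\rceil\le2\Lambda/y^2$. If $t\ge w$ and $\omega_t>2y$, the drift term for this window exceeds $y$. Each stage belongs to at most $w$ such windows, so
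$$\#\{t\le T:\omega_t>2y\}\le\min\big\{T,\ 2\Lambda y^{-2}+(2\Lambda)^mV_m\,y^{-2m-1}\big\}.$$
Integrating against $8y\,dy$ gives the stated bound for $\sum_t\omega_t^2$. The exceptional events contribute at most $\delta$ to the expectation. $\square$

For $m=1$, a related passage from pointwise to cumulative bounds appears in [1].

**6.2. Lower bounds.** The rates cannot be improved even with one player. The argument is the classical one from nonparametric regression [19], and we include it for completeness.

Take $\mathcal X=[-1,1]$, payoffs $-\frac12(x-\hat x^t)^2$, and independent standard Gaussian noise. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Given an integer $w\ge1$, let $n=\lfloor T/(4w)\rfloor$ and
$$\psi_l(t)=\psi\big((t-T)/w+2l-1\big),\qquad l=1,\dots,n.$$
These bumps have disjoint supports in $(T/2,T)$.

**Proposition 6.3.** *Let $n\ge16$. For every policy:*

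*(a) If $a=\sqrt{\log n/(4w)}\le1$, one of the paths $0,a\psi_1,\dots,a\psi_n$ has $\max_{T/2<t\le T}|X^t-\hat x^t|\ge a/2$ with probability at least $3/8$.*

*(b) One of the paths $(4w)^{-1/2}\sum_l\pm\psi_l$ has $\mathbb E[\operatorname{err}(T)]\ge n/32$.*

*Proof.* The play is a possibly randomized function of the independent variables $X^t+Y^t\sim N(\hat x^t,1)$.

(a) The $\chi^2$-divergence of the uniform mixture of the $n$ bumps from the zero path is at most $e^{2wa^2}/n=n^{-1/2}$. Their total variation distance is therefore at most $1/4$. Consider the event that $|X^t|<a/2$ throughout $(T/2,T]$. If it has probability at most $5/8$ under the zero path, that path works. Otherwise it has probability at least $3/8$ under some bump, and the error at the center of that bump exceeds $a/2$.

(b) Two paths that differ in one sign have Kullback–Leibler divergence at most $1$, hence total variation distance at most $3/4$. Choose the signs uniformly at random. Each of the at least $nw$ stages at which some $\psi_l$ equals $1$ then has mean squared error at least $\frac18\cdot\frac1{4w}$. $\square$

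Since $|\mathsf D^m\psi_l|=\mathcal O(w^{-m})$, the following choices match the upper bounds for fixed $\delta<3/8$ and large $T$.

- Taking $w$ of order $(\nu^{-2}\log T)^{1/3}$ matches Corollary 6.1(a) for $1/T\le\nu\le1/\log T$.
- Taking $w$ of order $(T^{2\alpha}\log T)^{1/(2\alpha+1)}$ matches Corollary 6.1(b).
- Taking $w$ of order $(T/V_m)^{2/(2m+1)}$, when this lies in $[1,T/64]$, matches Corollary 6.2 up to logarithms.

Two features of Theorem 5.2 are also necessary. Suppose exact gradients are drawn from $v^+$ or $v^-$ according to independent fair coins. The signals have the same law as unbiased signals from the fixed game $(v^++v^-)/2$. Under any policy with the guarantee of Theorem 5.2, play must therefore converge in probability to the equilibrium of this average game. Conditionally on the coins, the guarantee also applies to the switching sequence.

*Example 6.1 (The constant must grow with $\kappa$).* Take two players on $[-1,1]^2$. Let $\Omega$ be the rotation by a right angle, $e_1=(1,0)$ and $a\ge1$, and put $v^\pm(x)=-(I\pm a\Omega)(x\mp e_1/a)$. These fields vanish at $\pm e_1/a$, while their average vanishes at $\Omega e_1$. Thus $1\le(C_*+1)/a$, where $\kappa=\sqrt{1+a^2}$. In particular, the Lipschitz assumption cannot be dropped from Theorem 5.2.

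*Example 6.2 (The lift is needed).* Take one player on the triangle with vertices $(0,\pm a^2)$ and $(a,0)$, where $0<a\le1$, and put $v^\pm(x)=(a,\pm(1+a^2))-x$. The equilibria are $(0,\pm a^2)$, while that of the average game is $(a,0)$. Letting $a\to0$ shows that Theorem 5.2 fails, for every policy and every constant independent of $\mathcal X$, if $E_k$ is defined with $\hat x^s$ in place of $\tilde x^s$.

## 7. Concluding remarks

In strongly monotone Lipschitz games with noisy gradients, ignorance of the drift and lack of communication together cost only a constant factor in the minimax rate of uniform tracking.

The results have limits. We assume Lipschitz gradients, as do the later versions of [7] but not the first. The players need common bounds on $\beta$, $L$, $N$ and $R$. The constant $C_*$ is polynomial in $\kappa$ and $N$ but large, and we have not determined its best order. The bounds do not improve when the noise vanishes, so they do not replace those of [11] for exact feedback. Finally, all players are assumed to follow the policy, and we claim no regret bound against arbitrary opponents.

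## Appendix A. The filters

**Lemma A.1.** *For $c_k$ small enough, all $j\ge0$, all jets $z,h$ and all $g\in\mathcal V$:*

*(a) The norm $\|z\|_j$ is comparable to $\sum_m\gamma_j^{-m}\|z_{(m)}\|$, with constants depending only on $k$. In particular,*
$$\|[z]\|\lesssim\|z\|_j\lesssim\|z\|_{j+1}\lesssim\theta^{-2k}\|z\|_j.$$
*Moreover, $\|G_jg\|_j=\sqrt{k+1}\,\|g\|$.*

*(b) With $\gamma=\gamma_j$,*
$$\|\Phi_j(z,g)+\gamma h\|_j^2\le(1-\tfrac\gamma2)\|z\|_j^2+\gamma\big(2\langle[z],g\rangle-\|[z]\|^2\big)+C\gamma^2\|g\|^2+C\gamma\|h\|_j^2.$$

*(c) For every $r\ge0$,*
$$\|\operatorname{soft}_j(\Phi_j(z,g)+h;r)\|_j\le\|\Phi_j(\operatorname{soft}_j(z;r),g)+h\|_j.$$

*Proof.* Let $f(\tau)=\sum_mf_m\tau^m$ represent $z$ as in (4.1). Then $[z]=f(1)=\sum_mf_m$. The jet $G_jg$ is represented by $g(1+\tau+\dots+\tau^k)$. The jet $\mathsf Dz$ is represented by $\gamma(f(\tau)-f(1))/(\tau-1)$, whose $m$-th coefficient is $\gamma\sum_{l>m}f_l$.

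Part (a) follows because the change between the bases $\tau^m$ and $(\tau-1)^m$ depends only on $k$. The same formulas give
$$\langle z,G_jg\rangle_j=\langle[z],g\rangle,\qquad2\langle z,\mathsf Dz\rangle_j=\gamma(\|[z]\|^2-\|z\|_j^2),\qquad\|\mathsf Dz\|_j\lesssim\gamma\|z\|_j.$$

For (b), write $\Phi_j(z,g)+\gamma h=z+\omega$. Then
$$2\langle z,\omega\rangle_j=\gamma\big(-\|z\|_j^2+2\langle[z],g\rangle-\|[z]\|^2+2\langle z,h\rangle_j\big),$$
and $\|\omega\|_j^2\lesssim\gamma^2(\|z\|_j^2+\|g\|^2+\|h\|_j^2)$. Now use $2\langle z,h\rangle_j\le\frac14\|z\|_j^2+4\|h\|_j^2$ and the smallness of $\gamma$.

For (c), apply (b) to each block with $g=h=0$. This shows that $\Phi_j(\cdot,0)$ maps $\mathbb B_j(r)$ into itself. The claim follows from
$$\Phi_j(z,g)=\Phi_j(\operatorname{soft}_j(z;r),g)+\Phi_j(\operatorname{clip}_j(z;r),0).\qquad\square$$

## Appendix B. A concentration bound

**Lemma B.1.** *Fix $a\in(0,1]$, $\rho>0$, $\Lambda\ge1$ and stages $s_0\le s_1$. Let $W^s\ge0$ and $\mu^s$ be $\mathcal F^{s-1}$-measurable, and let $\Delta^s\ge0$ and $\zeta^s$ be $\mathcal F^s$-measurable. Suppose that $\mu^s$ and $\zeta^s$ take values in a Euclidean space, and that*
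$$\mathbb E[\zeta^s\mid\mathcal F^{s-1}]=0,\qquad\mathbb E[\|\zeta^s\|^2\mid\mathcal F^{s-1}]\le a\rho^2/\Lambda,\qquad\|\zeta^s\|\le\rho/\Lambda.$$
*Outside an event of probability at most $e^{-\Lambda}$, the following implication holds. If*
$$W^{s+1}\le\|\mu^s+\zeta^s\|+\Delta^s\quad\text{and}\quad\|\mu^s\|^2\le(1-a)(W^s)^2+a\rho^2\tag{B.1}$$
*for all $s_0\le s<s_1$, then*
$$W^{s_1}\le(1-a/2)^{s_1-s_0}W^{s_0}+\sum_{s=s_0}^{s_1-1}\Delta^s+5\rho.$$

*Proof.* We use the hyperbolic cosine method of Pinelis [16]. Put $c=1-a/2$, $m^{s_0}=W^{s_0}$ and $m^{s+1}=cm^s+\Delta^s$. Let $\mathcal E^s\in\mathcal F^{s-1}$ be the event that (B.1) holds at all stages in $[s_0,s)$, and define
$$S^s=(W^s-\rho-m^s)_+\,\mathbf 1_{\mathcal E^s}.$$

On $\mathcal E^{s+1}$, the second inequality in (B.1) implies
$$\|\mu^s\|\le\rho+c(W^s-\rho)_+\le\rho+cm^s+cS^s.$$
Let $\nu^s$ be the projection of $\mu^s$ onto the centered ball of radius $cS^s$. It is $\mathcal F^{s-1}$-measurable, and $\|\mu^s-\nu^s\|\le\rho+cm^s$ on $\mathcal E^{s+1}$. Hence $S^{s+1}\le\|\nu^s+\zeta^s\|$ on that event. Off that event the inequality is trivial.

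The Hessian of $x\mapsto\cosh\|x\|$ has norm at most $\cosh\|x\|$. Taylor's formula therefore gives
$$\mathbb E\cosh\|x+\zeta\|\le(1+\mathbb E\|\zeta\|^2)\cosh\|x\|$$
for any centered $\zeta$ with $\|\zeta\|\le1$. Put $\sigma=\Lambda/\rho$. Since $\log\cosh$ is convex and vanishes at $0$,
$$\mathbb E[\cosh(\sigma S^{s+1})\mid\mathcal F^{s-1}]\le e^{a\Lambda}\cosh(c\sigma S^s)\le e^{a\Lambda}\big(\cosh(\sigma S^s)\big)^c.$$
Starting from $S^{s_0}=0$, Jensen's inequality and induction give $\mathbb E\cosh(\sigma S^s)\le e^{2\Lambda}$. By Markov's inequality, $\mathbb P(S^{s_1}>4\rho)\le2e^{-2\Lambda}\le e^{-\Lambda}$. $\square$
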